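# RANDOMIZED ALGORITHMS FOR NONCONVEX SEMI-INFINITE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-infinite programming, stochastic approximation, penalty methods, nonconvex optimization, saddle points, convergence rate.

## Abstract

We study the randomized penalty algorithm of Tadić, Meyn and Tempo without convexity of the objective or the constraints. We assume moment and step-size conditions, a constraint qualification and a Sard-type condition; the last two are automatic for convex problems. Then almost every bounded run that comes arbitrarily close to the feasible set has only stationary limit points. For generic smooth problems whose active indices are locally bounded, we prove more. With a quadratic penalty, a smooth sampling density, a random initial point and suitable gains, almost every such run converges to a strict local minimizer. Moreover, its error multiplied by $\delta_n^{2/(q+2)}$ converges to an explicit vector, where $\delta_n$ is the penalty parameter and $q$ is the dimension of the constraint index.

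## 1 Introduction

This paper concerns the minimization of a function on $R^p$ subject to one inequality for each index $y\in R^q$. Tadić, Meyn and Tempo [16] proposed a stochastic gradient algorithm for this problem, which samples one constraint per iteration and lets a penalty parameter $\delta_n$ tend to infinity. Their stated goal is a local minimum of a general problem. Their convergence result [16, Theorem 3], however, requires a convex objective and convex constraints, and gives no rate.

Convex problems with sampled constraints have since been studied extensively, usually under an error bound or the existence of multipliers (see e.g., [7], [13], [17]). For nonconvex problems, complexity bounds for stochastic penalty methods are given in [1], [4], [19], and almost sure convergence of a sequential approximation method to the Karush–Kuhn–Tucker set is proved in [3]. These works treat finitely many constraints satisfying regularity conditions. A semi-infinite system can be written as one expectation constraint $\psi\le0$, but this constraint is degenerate: $\nabla\psi$ vanishes on the whole feasible set.

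Avoidance of saddle points is known when the noise excites an unstable direction [6], [14], and when the initial point is random [11]. The closest result is that of Qiu, Ma, Milzarek and Zhang [15], which dispenses with the usual excitation condition and covers a proximal stochastic gradient method. To our knowledge, none of these results covers a diverging penalty, for which the Hessian of the penalized objective is unbounded along the run.

We obtain the following results for the unmodified algorithm of [16].

* Theorem 1 replaces convexity by a constraint qualification and a Sard-type condition. A bounded run either stays away from the feasible set and accumulates at an infeasible critical point of $\psi$, or has only stationary limit points. The conclusion of [16, Theorem 3] is a special case. We use one step-size condition that is absent there, and show that it cannot be omitted even for convex problems.
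* Theorem 2 treats smooth problems with a quadratic penalty and a smooth sampling density, under slightly stronger conditions on the gains. It gives the exact almost sure rate at regular minima, with its constant. It also shows that regular saddles are avoided if the iterates have densities.
* Theorem 3 combines these results for almost every perturbation of such a problem in a finite-dimensional family. Almost every bounded run that approaches the feasible set then converges to a strict local minimizer, at that rate.

As in [16], convergence is asserted on the event that the iterates are bounded. Section 2 defines the problems and Section 3 describes their stochastic representation. Stationarity is proved in Section 4, and local minimality and the rate in Section 5.

## 2 Nonconvex Semi-Infinite Programming Problems

Let $f:R^p\to R$ and $g:R^p\times R^q\to R$ be Borel-measurable, with $p,q\ge1$. The problem is

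$$\min_{x\in D} f(x),\qquad D=\{x\in R^p: g(x,y)\le0,\ \forall y\in R^q\}.\tag{1}$$

We write $\|\cdot\|$ and $d(\cdot,\cdot)$ for the Euclidean norm and distance, $B_\rho$ for the closed ball of radius $\rho$ about $0\in R^p$, $t_+$ for the componentwise positive part, and $\partial$ for a Jacobian matrix. The letters $c,C$ denote positive constants that may change from line to line.

A point $x\in D$ is *stationary* if it is a local minimizer of $f+K\|\cdot-x\|^2$ on $D$ for some $K\ge0$. The set $S$ of stationary points contains all local minimizers. If $f$ and $D$ are convex, it is the set of global minimizers.

We call (1) *smooth* if $f,g$ are $C^\infty$ and

$$\limsup_{\|y\|\to\infty}\ \max_{x\in B_\rho}g(x,y)<0\quad\text{for all }\rho.\tag{2}$$

The active set $I(x)=\{y:g(x,y)=0\}$ is then compact. The Mangasarian–Fromovitz condition (MFCQ) requires, for each $x\in D$, a vector $v$ with $\langle\nabla_xg(x,y),v\rangle>0$ for all $y\in I(x)$. Under MFCQ, the first order optimality conditions [9] show that each $x\in S$ satisfies

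$$\nabla f(x)+\sum_{i=1}^k\lambda_i\nabla_xg(x,y_i)=0,\qquad g(x,y_i)=0,\qquad\nabla_yg(x,y_i)=0\tag{3}$$

for some $0\le k\le p$, positive $\lambda_i$ and distinct $y_i$.

A point $x_*\in D$ is *regular* if it satisfies (3) with $I(x_*)=\{y_1,\dots,y_k\}$, the vectors $b_i=\nabla_xg(x_*,y_i)$ are linearly independent, and each $\nabla^2_{yy}g(x_*,y_i)$ is negative definite. For $x$ near $x_*$, the function $g(x,\cdot)$ then has a unique local maximizer $y_i(x)$ near $y_i$. The functions $G_i(x)=g(x,y_i(x))$ are smooth, and $D$ is locally the set $\{G_1\le0,\dots,G_k\le0\}$.

Let the columns of $\Theta$ be an orthonormal basis of $\{b_1,\dots,b_k\}^\perp$, and put

$$H=\nabla^2\Big(f+\sum_i\lambda_iG_i\Big)(x_*),\qquad H_T=\Theta^TH\Theta .$$

We call $x_*$ a *regular minimum* if $H_T$ is positive definite or $k=p$. Such a point is a strict local minimizer, by the second order sufficient condition. We call $x_*$ a *regular saddle* if $H_T$ has a negative eigenvalue.

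Generic regularity in semi-infinite programming goes back to Jongen and Zwier [10]. We need the following version.

**Lemma 1** *In a smooth problem, replace $f$ and $g$ by*

$$f(x)-\langle\theta_0,x\rangle,\qquad g(x,y)+e^{-\|x\|^2-\|y\|^2}\theta(x,y),$$

*where $\theta_0\in R^p$ and $\theta$ is a polynomial of degree at most $4p+2$. The new problem is smooth. For Lebesgue almost every $(\theta_0,\theta)$, it satisfies MFCQ, and its set $S$ is countable and consists of regular minima and regular saddles.*

**Proof** The perturbation preserves (2). Take at most $p+1$ points $(x,y_i)$ with distinct $y_i$. Multiplying $\prod_{j\ne i}\|y-y_j\|^4$ by quadratic polynomials shows that $\theta$ can prescribe arbitrarily the derivatives of $g$ of order at most two at these points.

Consider the square system (3) in the unknowns $(x,\lambda_i,y_i)$, and the following three systems, each with one more equation than unknowns:

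(a) system (3), with a further distinct index $y_{k+1}$ at which $g=0$ and $\nabla_yg=0$;

(b) system (3), with $\nabla^2_{yy}g(x,y_i)v=0$ for one $i$ and an unknown unit vector $v$;

(c) system (3) without the term $\nabla f$, with $1\le k\le p+1$ and $\lambda$ in the open unit simplex.

Each system is a submersion in $(\theta_0,\theta)$. By the parametric form of Sard's theorem, zero is a regular value of all of them for almost every parameter. Thus (a)–(c) have no solutions. The solutions of (3) have nonsingular Jacobians, so they are isolated and countable.

An active index of a feasible point maximizes $g(x,\cdot)$. Hence (c), Carathéodory's theorem and separation give MFCQ. At $x_*\in S$, (a) excludes further active indices and (b) gives negative definiteness. Eliminating the $y_i$ from the Jacobian of (3) leaves the nonsingular matrix $\begin{pmatrix}H&b\\b^T&0\end{pmatrix}$, where $b=(b_1,\dots,b_k)$. So the $b_i$ are independent and $H_T$ is nonsingular. ■

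## 3 Stochastic Programming Representation and Its Local Form

Let $\mu$ be a probability measure on $R^q$ and let $h:R\to[0,\infty)$. We use the following assumptions.

**A1** *$\mu(A)>0$ for every nonempty open set $A$.*

**A2** *$g$ is continuous in $y$ and differentiable in $x$.*

**A3** *$h$ is convex and differentiable, vanishes on $(-\infty,0]$, and is positive on $(0,\infty)$.*

Put

$$\ell(x,y)=h(g(x,y)),\qquad\psi(x)=\int\ell(x,y)\mu(dy),$$

and write $\nabla\ell$ for $\nabla_x\ell$. If $x\notin D$, then $\ell(x,\cdot)$ is positive on a nonempty open set. Hence $D=\{\psi=0\}$, which is [16, Theorem 1]. Near a regular point, $\psi$ has an exact normal form. To state it, let $m=2+q/2$ and $\chi=1\{g(x,y)\ge0\}$.

**Lemma 2** *Let (1) be smooth, let $h(t)=t_+^2$, and let $\mu$ have a positive $C^\infty$ density $\mu'$. Near a regular point $x_*$, define*

$$\omega_i(x)=\frac{2(2\pi)^{q/2}\,\mu'(y_i(x))}{\Gamma(m)\,\sqrt{\det(-\nabla^2_{yy}g(x,y_i(x)))}} .$$

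*There is a smooth chart $\Phi=(u,w)$ with values in $R^k\times R^{p-k}$ and $\Phi(x_*)=0$, such that the following hold near $x_*$.*

*(i) $\psi=\frac1m\sum_i(u_i)_+^m$. Here $u_i=\alpha_iG_i$, the function $\alpha_i$ is smooth and positive, and $\alpha_i^m=\omega_i$ on $\{G_i=0\}$.*

*(ii) $\partial w(x_*)=\Theta^T$ and $\partial w\,\partial u^T=O(\|u\|)$.*

*(iii) $\mu\{y:g(x,y)=0\}=0$ and $\int\chi\,d\mu\le C\|u_+\|^{q/2}$. If $\chi=1$, then*

$$g\le C\|u_+\|,\qquad\|\partial w\,\nabla_xg\|+\|\nabla_wg\|\le C\|u\|^{1/2},$$

*where $\nabla_w$ is the gradient in the chart with $u$ held fixed.*

**Proof** By (2), for $x$ near $x_*$ we have $g(x,\cdot)<0$ outside small disjoint neighborhoods of the $y_i$. In the $i$-th neighborhood, the Morse lemma with parameters gives a coordinate $\zeta$, depending smoothly on $(x,y)$, such that

$$g=G_i(x)-\|\zeta\|^2/2.$$

Let $J_i(x,\zeta)$ be the density of $\mu$ in this coordinate. Then $J_i(x,0)=\mu'\det(-\nabla^2_{yy}g)^{-1/2}$, evaluated at $y_i(x)$. The neighborhood contributes nothing to $\psi$ if $G_i\le0$. Otherwise it contributes $G_i^mA_i(x,\sqrt{G_i})$, where

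$$A_i(x,s)=\int(1-\|\zeta\|^2/2)_+^2\,J_i(x,s\zeta)\,d\zeta .$$

The function $A_i$ is smooth and even in $s$. By Whitney's theorem [18], such a function equals $\tilde A_i(x,s^2)$ with $\tilde A_i$ smooth. Set $\alpha_i=(m\tilde A_i(x,G_i(x)))^{1/m}$. Then (i) follows from $\int(1-\|\zeta\|^2/2)_+^2d\zeta=2(2\pi)^{q/2}/\Gamma(m+1)$.

Let $\Pi$ be the nearest point projection onto the manifold $\{u=0\}$, and set $w=\Theta^T(\Pi(x)-x_*)$. On this manifold, $\partial\Pi$ is the orthogonal projection onto the tangent space, so $\partial w\,\partial u^T=0$ there. This proves (ii), and shows that $\partial\Phi(x_*)$ is invertible.

The zero set of $g(x,\cdot)$ consists of spheres or points in the coordinates $\zeta$, so it is null. If $\chi=1$, then $\|\zeta\|^2\le2G_i\le C\|u_+\|$ for some $i$. Therefore

$$\nabla_xg=\nabla G_i+O(\|\zeta\|)=\nabla u_i/\alpha_i+O(\|u\|^{1/2}).$$

Together with (ii) and $\nabla_wu_i=0$, this gives (iii). ■

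## 4 Convergence of the Algorithm to Stationary Points

Up to a shift in the index of the gains, the algorithm (18) of [16] is

$$X_{n+1}=X_n-\gamma_n\nabla f(X_n)-a_n\nabla\ell(X_n,Y_{n+1}),\qquad a_n=\gamma_n\delta_n.\tag{4}$$

Here $\gamma_n,\delta_n$ are positive reals, and the $Y_n$ are i.i.d. with law $\mu$ and independent of $X_0$. We write $E_n$ for expectation given $\mathcal F_n=\sigma(X_0,Y_1,\dots,Y_n)$. The assumptions of this section are as follows.

**B1** *$\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $\delta_n\to\infty$.*

**B2** *$\nabla f$ is locally Lipschitz. For each $\rho\ge1$ there is $\phi_\rho\ge1$ in $L^2(\mu)$ such that $\phi_\rho(y)$ bounds $\ell(\cdot,y)$, $\|\nabla\ell(\cdot,y)\|$ and the Lipschitz constant of $\nabla\ell(\cdot,y)$ on $B_\rho$. Moreover,*

$$a_n\phi_\rho(Y_{n+1})\to0\quad w.p.1.\tag{5}$$

**B3** *Each point of $D$ has a neighborhood $U$ and a vector $v$ such that*

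$$g(x,y)\le\big\langle\nabla_xg(x,y),\,x-z+\|x-z\|^2v\big\rangle$$

*whenever $x\in U$, $z\in D\cap U$ and $g(x,y)>0$.*

**B4** *$f(S)$ has empty interior.*

The bounds on $\ell$ in B2 follow from those in assumption C4 of [16], with the envelope there replaced by twice its square. Condition (5) implies $a_n\to0$. It holds if $\sum a_n^2<\infty$, and also if $a_n\to0$ and $\phi_\rho$ is bounded.

B3 holds with $v=0$ for constraints convex in $x$, with no Slater condition. It also holds for smooth problems satisfying MFCQ. Indeed, compactness gives a ball $U$ and a vector $v_0$ with $\langle\nabla_xg(x,y),v_0\rangle\ge1$ whenever $x\in U$ and $g(x,y)>0$. For such $(x,y)$ and $z\in D\cap U$,

$$0\ge g(z,y)\ge g(x,y)+\langle\nabla_xg(x,y),z-x\rangle-C\|z-x\|^2,$$

so $v=Cv_0$ works.

B4 holds for convex problems, since $f$ is constant on $S$. It holds for smooth problems satisfying MFCQ by Sard's theorem, since (3) says that $f(x)$ is a critical value of $(x,\lambda_i,y_i)\mapsto f(x)+\sum\lambda_ig(x,y_i)$.

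For arbitrary data, $S$ becomes countable, and B4 holds, when $f$ is replaced by $f-\langle\theta_0,\cdot\rangle$, for almost every $\theta_0$. This follows from Minty's parametrization. Fix an integer $j$ and a ball of diameter $1/j$. Consider the pairs $(x,\theta_0)$ with $x$ in this ball and stationary with constant $K=j$ within distance $1/j$. Adding the defining inequalities of two pairs gives $\langle\theta_0-\theta_0',x-x'\rangle\ge-2j\|x-x'\|^2$. So $x$ and $\theta_0$ are Lipschitz functions of $\theta_0+(2j+1)x\in R^p$. By the area formula, almost every $\theta_0$ occurs in only countably many pairs. Countably many choices of $j$ and of the ball cover all stationary points.

**Theorem 1** *Let A1–A3 and B1–B3 hold. Then, w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$, one of the following occurs:*

*(a) $\liminf d(X_n,D)>0$, and some limit point of $\{X_n\}$ is a critical point of $\psi$ outside $D$;*

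*(b) $d(X_n,D)\to0$, and some limit point of $\{X_n\}$ belongs to $S$.*

*In case (b), if B4 holds, then all limit points belong to $S$ and $f(X_n)$ converges. In case (b), if $S$ is countable, then $X_n$ converges.*

The proof uses a Moreau-type envelope as a Lyapunov function, as in [5]. We build it from an exponentially weighted distance, a device used by Lions and Sznitman [12] for reflected diffusions. Near $D$, no penalty step increases this envelope to first order, whichever constraint is sampled. The use of B4 is standard (see [2]).

**Proof** Fix an integer $\rho$ and work on $\{\sup_n\|X_n\|\le\rho\}$.

*Step 1: a critical point of $\psi$.* Multiply $\psi$ by a smooth cutoff to obtain $\tilde\psi\ge0$, equal to $\psi$ on $B_{\rho+1}$, with compact support and Lipschitz gradient. When $\|X_n\|\le\rho$, B2 gives

$$E_n\tilde\psi(X_{n+1})\le\tilde\psi(X_n)-a_n\|\nabla\psi(X_n)\|^2+C(\gamma_n+a_n^2).$$

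The last term is $o(a_n)$. Given $\eta>0$ and a large $N$, let $\tau$ be the first $n\ge N$ with $\|X_n\|>\rho$ or $\|\nabla\psi(X_n)\|<\eta$. Summing gives $\sum_{n\ge N}a_nP(\tau>n)<\infty$. Since $\sum a_n=\infty$, $\tau$ is finite w.p.1. Hence $\liminf\|\nabla\psi(X_n)\|=0$, which gives (a) if $\liminf d(X_n,D)>0$. From now on, suppose that $\liminf d(X_n,D)=0$.

*Step 2: a pathwise inequality.* Let $D'=D\cap B_{\rho+1}$ and cover it by finitely many neighborhoods from B3. Multiply the inequality in B3 by $h'(g)$ and use $h(t)\le th'(t)$. We obtain $r\in(0,1]$ and bounded vectors $v_z$, $z\in D'$, such that for all $y$,

$$\ell(x,y)\le\big\langle\nabla\ell(x,y),\,x-z+\|x-z\|^2v_z\big\rangle\quad\text{if }\|x-z\|\le r.$$

Define $W_z(x)=\|x-z\|^2e^{2\langle v_z,x-z\rangle}$, so that

$$\nabla W_z(x)=2e^{2\langle v_z,x-z\rangle}\big(x-z+\|x-z\|^2v_z\big).$$

On $B_{\rho+1}$, uniformly in $z$, the exponential lies in some interval $[1/\kappa,\kappa]$ and the first two derivatives of $W_z$ are bounded.

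Let $x\in B_\rho$ and $\phi=\phi_{\rho+1}(y)$. Then $x-\nabla\ell/\phi\in B_{\rho+1}$, and the value of $\ell(\cdot,y)$ there is nonnegative and at most $\ell-\|\nabla\ell\|^2/(2\phi)$. Thus $\|\nabla\ell\|^2\le2\phi\ell$. With $\ell_n=\ell(X_n,Y_{n+1})$, condition (5) now gives

$$\|X_{n+1}-X_n\|\to0,\qquad\|X_{n+1}-X_n\|^2\le C\gamma_n^2+o(1)\,a_n\ell_n .$$

By Taylor's formula, for all large $n$ and all $z\in D'$ with $\|X_n-z\|\le r$,

$$W_z(X_{n+1})\le W_z(X_n)-\gamma_n\langle\nabla W_z(X_n),\nabla f(X_n)\rangle-\kappa^{-1}a_n\ell_n+C\gamma_n^2.\tag{6}$$

*Step 3: feasibility.* The function $V=\inf_{z\in D'}W_z$ is Lipschitz on $B_\rho$ and comparable to $d(\cdot,D')^2$. Fix $0<\eta<r^2/(2\kappa)$. The function $\bar\psi(x)=\int\min\{\ell(x,y),1\}\mu(dy)$ is continuous and positive outside $D$. It is therefore bounded away from zero on $B_\rho\cap\{V\ge\eta\}$.

Suppose $V(X_n)\in[\eta,2\eta]$ and apply (6) to nearly minimizing $z$. Since $\delta_n\to\infty$, there is $C_\eta$ such that, for large $n$,

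$$V(X_{n+1})-V(X_n)\le\gamma_n(C-\kappa^{-1}\delta_n\ell_n)\le C_\eta\gamma_n\big(\bar\psi(X_n)-\min\{\ell_n,1\}\big).$$

The right side is the increment of an $L^2$-bounded martingale, which converges w.p.1. The increments of $V(X_n)$ tend to zero, so $V(X_n)$ crosses $[\eta,2\eta]$ upwards only finitely often. As $\liminf V(X_n)=0$ and $\eta$ is arbitrary, $d(X_n,D')\to0$.

*Step 4: descent.* Choose $C_1$ such that, for $x\in B_\rho$ and $z\in D'$,

$$\big\langle\nabla f(x),x-z+\|x-z\|^2v_z\big\rangle\ge f(x)-f(z)-C_1\|x-z\|^2.$$

Choose $K\ge\kappa C_1$ so large that $Kr^2/\kappa$ exceeds one plus the oscillation of $f$ on $B_{\rho+1}$. Put

$$F(x)=\inf_{z\in D'}\{f(z)+KW_z(x)\}.$$

Then $F$ is Lipschitz on $B_{\rho+1}$ and $F\le f$ on $D'$. The compact set $S'=\{x\in D\cap B_\rho:F(x)=f(x)\}$ is contained in $S$.

Let $e_n=f(X_n)-F(X_n)$. By Step 3, $e_n\ge-o(1)$. Pick $z_n$ attaining $F(X_n)$ within $\gamma_n^2$. For large $n$, the choice of $K$ gives $\|X_n-z_n\|\le r$ and

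$$\big\langle\nabla f(X_n),X_n-z_n+\|X_n-z_n\|^2v_{z_n}\big\rangle\ge e_n-\gamma_n^2 .$$

Using $z_n$ to bound $F(X_{n+1})$ and applying (6), we obtain

$$F(X_{n+1})\le F(X_n)-\gamma_n\big(c\,(e_n)_+-o(1)\big).\tag{7}$$

Since $F$ is bounded and $\sum\gamma_n=\infty$, we have $\liminf e_n=0$. So some limit point lies in $S'$, which proves (b).

*Step 5: all limit points.* Assume B4. If $F(X_n)$ does not converge, choose a nontrivial closed interval strictly between its lower and upper limits and disjoint from the compact set $f(S')$. At large times when $F(X_n)$ lies in this interval, $e_n$ is bounded away from zero, so $F(X_n)$ decreases by (7). The increments of $F(X_n)$ tend to zero, so the interval is crossed upwards only finitely often. This is a contradiction, and $F(X_n)$ converges.

Suppose a limit point $\bar x$ lies outside $S'$. Then $f-F\ge c$ on a ball about $\bar x$ of some radius $s\le r$. The sequence comes arbitrarily close to $\bar x$ and leaves this ball infinitely often, because it also has a limit point in $S'$. Inside the ball, (6) shows that $W_{\bar x}$ increases by at most $C\gamma_n$ per step. Hence $\sum\gamma_n$ over a passage from $\{W_{\bar x}\le s^2/(2\kappa)\}$ to the outside of the ball is bounded away from zero. By (7), each late passage lowers $F(X_n)$ by a fixed amount, contradicting its convergence.

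Thus all limit points lie in $S'$, and $f(X_n)$ has the same limit as $F(X_n)$. Finally, the set of limit points is connected because $X_{n+1}-X_n\to0$. If $S$ is countable, then B4 holds and this set is a single point. ■

**Corollary 1** *Let A1–A3, B1 and B2 hold, let $D\ne\emptyset$, and let $g$ be convex in $x$. Then case (b) occurs w.p.1 on $\{\sup_n\|X_n\|<\infty\}$. If $f$ is also convex, all limit points are global minimizers, so $X_n$ converges when the minimizer is unique.*

**Proof** B3 holds, and the convex function $\psi$ has no critical point outside $D$. If $f$ is convex, B4 holds too. ■

**Remark** Condition (5) is not among the hypotheses of [16, Theorem 3], but that statement can fail without it. Take $p=q=1$, $X_0=0$, $\mu(dy)=\frac12e^{-|y|}dy$, and

$$f=\tfrac12(x-1)^2,\quad g=y^2x-|y|,\quad h'(t)=\min\{t_+,1\},\quad\gamma_n=(n+30)^{-2/3},\quad a_n=\log^{-2}(n+30).$$

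The hypotheses in [16] hold, $D=(-\infty,0]$, and the minimizer is $0$. We have $X_n\le1$. The penalty step vanishes when $X_n\le0$, and never exceeds $\sup_na_nY_{n+1}^2$, which is finite w.p.1. So the run is bounded w.p.1.

A nonzero penalty step has conditional probability $p_n=e^{-1/X_n}$ if $X_n>0$, and $p_n=0$ otherwise. Suppose $X_n\to0$. To offset the drift, the number of such steps before time $N$ must be at least a positive random multiple of $N^{1/3}$ for large $N$. By Lévy's conditional Borel–Cantelli lemma, the same holds for $\sum_{n\le N}p_n$.

The event $\{X_n>0,\ |Y_{n+1}|\ge1+\max(1/X_n,\frac14\log n)\}$ has conditional probability at least $e^{-1}n^{-1/4}p_n$. These probabilities have an infinite sum, so the event occurs infinitely often. On it $g(X_n,Y_{n+1})\ge1$, and the step has length at least $1/16-o(1)$. This contradiction shows that $P(X_n\to0)=0$.

## 5 Convergence to Local Minima and Its Exact Rate

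In this section we identify the limit and the size of the error. The following assumptions are used.

**C1** *The problem is smooth, $h(t)=t_+^2$, and $\mu$ has a positive $C^\infty$ density.*

**C2** *$a_n\log n\to0$ and $\delta_{n+1}/\delta_n=1+o(\gamma_n)$.*

**C3** *Every $X_n$ has a density.*

By (2), C1 and C2 imply A1–A3 and B2 with constant $\phi_\rho$. Both B1 and C2 hold for

$$\gamma_n=(n+1)^{-\alpha},\qquad\delta_n=(n+1)^\beta,\qquad\tfrac12<\alpha<1,\quad0<\beta<\alpha.\tag{8}$$

In particular, $\sum a_n^2$ may diverge.

If $X_0$ has a density, then C3 holds with step sizes $s\gamma_n$ for all but countably many $s>0$. Indeed, the $n$-th iteration is locally Lipschitz in $x$, with a Jacobian of the form $I-sK_n(x,y)$ almost everywhere. For each $(x,y)$, this matrix is singular for at most $p$ values of $s$. So it is singular on a set of positive measure for only countably many $s$. For every other $s$ and $\mu$-almost every $y$, the area formula shows that preimages of null sets are null. C3 follows by induction.

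At a regular minimum $x_*$, put $\tau_i=(\lambda_i/\omega_i(x_*))^{2/(q+2)}$. Let $\xi=\xi(x_*)$ be the unique solution of

$$\langle b_i,\xi\rangle=\tau_i\quad(1\le i\le k),\qquad\Theta^T\Big(H\xi+\frac1m\sum_i\lambda_i\tau_i\nabla\log\omega_i(x_*)\Big)=0.\tag{9}$$

Note that $\xi\ne0$ exactly when some constraint is active.

**Theorem 2** *Let B1, C1 and C2 hold.*

*(i) If $x_*$ is a regular minimum, then w.p.1 on $\{X_n\to x_*\}$,*

$$\delta_n^{2/(q+2)}(X_n-x_*)\to\xi(x_*).\tag{10}$$

*(ii) If $x_*$ is a regular saddle and C3 holds, then $P(X_n\to x_*)=0$.*

The proof needs two lemmas. The first is an exponential drift estimate in the manner of Hajek [8].

**Lemma 3** *Suppose $a_n\log n\to0$. Let $\{\zeta_n\}$ and $\{\beta_n\}$ be adapted, with $\beta_n\ge0$ and*

$$|\zeta_{n+1}|\le Ca_n,\qquad E_n\zeta_{n+1}^2\le Ca_n\beta_n.\tag{11}$$

*(i) For $\eta\in(0,1]$, the probability that*

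$$\sum_{j=n}^{n'-1}\zeta_{j+1}\le\eta+\sum_{j=n}^{n'-1}(E_j\zeta_{j+1}+\eta\beta_j)\quad\text{for all }n'>n\ge N$$

*tends to one as $N\to\infty$, at a rate depending only on $C$, $\eta$ and $\{a_n\}$.*

*(ii) Let $V_n\ge0$. Then $V_n\to0$ w.p.1 on the event where $\sum\beta_n=\infty$ and, for large $n$,*

$$V_{n+1}-V_n=\zeta_{n+1},\qquad E_n\zeta_{n+1}\le-\beta_n\big(c\min\{1,V_n\}-o(1)\big).$$

**Proof** Fix $n$, and put $\bar a_n=\sup_{j\ge n}a_j$ and $t=\eta/(C\bar a_n)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E_je^{t\zeta_{j+1}}\le\exp\big(t(E_j\zeta_{j+1}+\eta\beta_j)\big),\qquad j\ge n.$$

By the maximal inequality for nonnegative supermartingales, the bound in (i) fails for this $n$ and some $n'$ with probability at most $\exp(-\eta^2/(C\bar a_n))$. This is summable because $\bar a_n\log n\to0$, which proves (i).

For (ii), fix $v\in(0,1)$ and $\eta\le\min\{v,cv/4\}$. By (i), on every sufficiently late stretch $n\le j<n'$ on which $V_j\ge v$,

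$$V_{n'}\le V_n+\eta-\frac{cv}{4}\sum_{j=n}^{n'-1}\beta_j.$$

So $V_n<v$ infinitely often. Since the increments tend to zero, the same bound gives $\limsup V_n\le2v$. Let $v\to0$ along a sequence. ■

Fix a regular point $x_*$, the chart of Lemma 2, and a small closed ball $\mathcal N$ about $x_*$ inside its domain. Put

$$\varepsilon_n=\delta_n^{-2/(q+2)},\qquad\sigma_n=\gamma_n/\varepsilon_n=a_n\varepsilon_n^{q/2}.$$

By C2, $\varepsilon_n/\varepsilon_{n+1}=1+o(\gamma_n)$. We often omit the index $n$, which is always large. Define

$$\Lambda(U)=\big((U_i)_+^{m-1}\big)_i,\quad\nu_i=\frac{\lambda_i}{\alpha_i(x_*)},\quad\mathcal L=f+\langle\nu,u\rangle,\quad\Sigma=\partial u(x_*)\,\partial u(x_*)^T.$$

Then $\nabla\mathcal L(x_*)=0$ and $\Sigma$ is positive definite. Let $U^*$ be the positive vector with $\Lambda(U^*)=\nu$.

Let $s=-\gamma\nabla f(x)-a\nabla\ell(x,Y)$ be the step from $x\in\mathcal N$, and let $U=u(x)/\varepsilon$. Since $\delta=\varepsilon^{1-m}$, Lemma 2 gives

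$$Es=-\gamma\big(\nabla\mathcal L+\partial u^T(\Lambda(U)-\nu)\big),\tag{12}$$

$$\|s\|\le C(\gamma+a\varepsilon\|U_+\|\chi),\qquad E\chi\le C(\varepsilon\|U_+\|)^{q/2}.\tag{13}$$

In particular $\|s\|\le Ca$, so the step stays in the chart. If $k=0$ or $k=p$, the absent block of coordinates is omitted below.

**Lemma 4** *Under B1, C1 and C2, $U_n=u(X_n)/\varepsilon_n\to U^*$ w.p.1 on $\{X_n\to x_*\}$.*

**Proof** Put $L=1+\|\Lambda(U_n)\|$. For $X_n\in\mathcal N$,

$$U_{n+1}-U_n=\varepsilon^{-1}\big(\partial u\,s+O(a\|s\|)\big)+o(\sigma).$$

By (13),

$$\|U_{n+1}-U_n\|\le Ca(1+\|U_n\|),\qquad E_n\|U_{n+1}-U_n\|\le C\sigma L.\tag{14}$$

By (12), on $\{X_n\to x_*\}$,

$$E_n(U_{n+1}-U_n)=-\sigma\big(\Sigma(\Lambda(U_n)-\nu)+o(1)L\big).\tag{15}$$

For $z=U-U^*$ and a small $\kappa>0$, let

$$\varphi(z)=\langle z,\Sigma^{-1}z\rangle^{1/2}+\kappa\langle\mathbf 1,\Sigma^{-1}z\rangle,$$

where $\mathbf 1=(1,\dots,1)$. This function is comparable to $\|z\|$. For $z\ne0$,

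$$\langle\nabla\varphi(z),\Sigma(\Lambda(U)-\nu)\rangle=\frac{\langle z,\Lambda(U)-\nu\rangle}{\langle z,\Sigma^{-1}z\rangle^{1/2}}+\kappa\sum_i(\Lambda_i(U)-\nu_i).$$

The map $t\mapsto t_+^{m-1}$ is nondecreasing and has positive derivative at each $U_i^*$. So the first term is at least $c\min\{1,\|z\|\}$. The sum is always at least $-C\min\{1,\|z\|\}$, and is at least $L/2$ when $L$ is large. For small $\kappa$, the whole expression is therefore at least $cL\min\{1,\|z\|\}$.

Let $V=\log(1+\varphi^2)$. This is a $C^1$ function whose gradient is $O((1+\|U\|)^{-1})$ and whose Hessian, for $z\ne0$, is $O((1+\|U\|)^{-2})$. Put

$$V_n=V(U_n-U^*),\qquad\beta_n=\sigma L/(1+\|U_n\|).$$

By (14), the increments of $V_n$ satisfy (11) when $X_n\in\mathcal N$; at other times we set $\zeta_{n+1}=\beta_n=0$. Also by (14), the second order Taylor remainder has conditional mean $O(a\beta_n)$. Hence (15) gives

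$$E_n(V_{n+1}-V_n)\le-\beta_n\big(c\min\{1,V_n\}-o(1)\big).$$

Finally, $\beta_n\ge\gamma_n/(\varepsilon_n+\|u(X_n)\|)\ge c\gamma_n$ when $X_n\in\mathcal N$. Lemma 3(ii) completes the proof. ■

**Proof of Theorem 2(i)** With all derivatives taken at $x_*$, let

$$\tilde H=\nabla^2\mathcal L=H+\sum_i\nu_i\big(\nabla\alpha_i\,b_i^T+b_i\nabla\alpha_i^T\big).$$

Lemma 2(i) gives $\Theta^T\nabla\log\alpha_i=m^{-1}\Theta^T\nabla\log\omega_i$. Together with (9), this yields

$$\Theta^T\tilde H\Theta=H_T,\qquad\Theta^T\tilde H\xi=0,\qquad\partial u(x_*)\xi=U^*.\tag{16}$$

Put $Z_n=w(X_n)/\varepsilon_n-\Theta^T\xi$. By Lemma 4, on $\{X_n\to x_*\}$,

$$(X_n-x_*)/\varepsilon_n=\xi+\Theta Z_n+o(1)(1+\|Z_n\|).\tag{17}$$

It remains to show that $Z_n\to0$.

Suppose $X_n\in\mathcal N$ and $\|U_n-U^*\|\le1$. Then

$$Z_{n+1}-Z_n=\varepsilon^{-1}\big(\partial w\,s+O(\|s\|^2)\big)+o(\gamma)(1+\|Z_n\|).$$

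Since $\partial w\nabla f$ vanishes at $x_*$, its norm is at most $C\varepsilon(1+\|Z_n\|)$. Lemma 2(iii) gives $\|\partial w\nabla\ell\|\le C\varepsilon^{3/2}\chi$. By (13), $\|s\|^2/\varepsilon\le C(\sigma\gamma+a^2\varepsilon\chi)$, which has mean $O(a\gamma)$. Consequently,

$$\|Z_{n+1}-Z_n\|\le C\big(\gamma(1+\|Z_n\|)+a\sqrt\varepsilon\,\chi\big),\qquad E_n\|Z_{n+1}-Z_n\|^2\le Ca\gamma(1+\|Z_n\|)^2.$$

So at these times the increments of $V_n=\log(1+\|Z_n\|^2)$ satisfy (11) with $\beta_n=\gamma_n$.

On $\{X_n\to x_*\}$, Lemmas 2(ii) and 4 give $\partial w\,\partial u^T(\Lambda(U_n)-\nu)=o(\varepsilon)$. Thus (12), (16) and (17) imply

$$E_n(Z_{n+1}-Z_n)=-\gamma\big(H_TZ_n+o(1)(1+\|Z_n\|)\big).$$

As $H_T$ is positive definite, Taylor's formula gives $E_n(V_{n+1}-V_n)\le-\gamma(c\min\{1,V_n\}-o(1))$. Lemma 3(ii) shows that $Z_n\to0$. ■

**Proof of Theorem 2(ii)** We adapt the invariant cone argument of stable manifold theory to two runs driven by the same samples. In the chart, consider the convex sets

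$$\mathcal R_n=\{(u,w):\|u/\varepsilon_n-U^*\|\le\eta,\ \|w\|\le\eta\}.$$

The constants in Steps 1 and 2 do not depend on the small number $\eta$. We take $n$ so large that $a,\sqrt\varepsilon\le\eta$.

*Step 1: the difference of two runs.* The increment of the algorithm at $z=\Phi(x)\in\mathcal R_n$ is

$$\Psi(z,Y)=\partial\Phi(x)s+\int_0^1(1-t)\,\partial^2\Phi(x+ts)[s,s]\,dt.$$

It is Lipschitz in $z$, and smooth where $g\ne0$. Since $\|s\|+\|\partial_zs\|\le Ca$, the derivative of the integral is $O(a\|s\|)=O(a\gamma+a^2\varepsilon\chi)$, which has mean $O(a\gamma)$. The first term equals $-\gamma\,\partial\Phi\nabla f-2ag_+\partial\Phi\nabla_xg$. Lemma 2(iii) therefore gives, for any vector $\Delta=(\Delta^u,\Delta^w)$,

$$\|\partial_z\Psi\,\Delta\|\le C\gamma\|\Delta\|+Ca\chi\big(\|\Delta^u\|+\sqrt\varepsilon\|\Delta\|\big).$$

Now take $z,z'\in\mathcal R_n$, and put $\Delta=z-z'$ and $r=\Psi(z,Y)-\Psi(z',Y)$. By Lemma 2(iii) and Fubini's theorem, w.p.1 we have $g\ne0$ at almost every point of the segment from $z'$ to $z$. Integrating along it and using Jensen's inequality gives

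$$\|r\|\le Ca\|\Delta\|,\qquad E\|r\|^2\le Ca\big(\gamma\|\Delta\|^2+\sigma\|\Delta^u\|^2\big).\tag{18}$$

To find $Er$, multiply (12) by $\partial\Phi$ and differentiate in $z$. Let $M=\partial\Lambda(U^*)$, a positive diagonal matrix. On $\mathcal R_n$,

$$\Lambda-\nu=O(\eta),\qquad\partial\Lambda=M+O(\eta),\qquad\partial u\,\partial u^T=\Sigma+O(\eta),\qquad\partial w\,\partial u^T=O(\varepsilon).$$

Also, the $ww$-block of $\partial_z(\partial\Phi\nabla\mathcal L)$ at $z=0$ is $\Theta^T\nabla^2\mathcal L(x_*)\Theta=H_T$. Hence

$$\begin{aligned}Er^u&=-\sigma\Sigma M\Delta^u+O\big(\eta\sigma\|\Delta^u\|+\gamma\|\Delta\|\big),\\ Er^w&=-\gamma H_T\Delta^w+O\big(\gamma\|\Delta^u\|+\eta\gamma\|\Delta\|\big).\end{aligned}\tag{19}$$

*Step 2: a cone.* Split $\Delta^w=\Delta^-+\Delta^+$ according to the negative and the nonnegative eigenvalues of $H_T$. Define

$$A_-=\|\Delta^-\|^2,\qquad A_+=\|\Delta^+\|^2+\langle\Delta^u,M\Delta^u\rangle,$$

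$$V=A_+/A_-,\qquad\tilde V=V-\log A_-,\qquad\beta=\gamma+\sigma\|\Delta^u\|^2/A_- .$$

Suppose $A_->0$ and $V\le1$. Then $\|\Delta\|^2\le CA_-$. Since $\gamma=\sqrt{\varepsilon\sigma\gamma}$, we also have $\gamma\|\Delta^u\|\|\Delta\|\le C\sqrt\varepsilon\,\beta A_-$. Thus (19) implies

$$\langle\nabla A_-,Er\rangle\ge(c\gamma-C\eta\beta)A_-,\qquad\langle\nabla A_+,Er\rangle\le-c\sigma\|\Delta^u\|^2+C\eta\beta A_- .$$

Between $\Delta$ and $\Delta+r$, the gradients of $V$ and $\tilde V$ are $O(\|\Delta\|^{-1})$ and their Hessians are $O(\|\Delta\|^{-2})$. By (18), their increments satisfy (11), and their Taylor remainders have mean $O(a\beta)$. Therefore

$$EV(\Delta+r)-V(\Delta)\le-(cV-C\eta)\beta,\qquad E\tilde V(\Delta+r)-\tilde V(\Delta)\le-(c-C\eta)\beta.$$

Fix these values of $c,C$, and fix $\eta$ with $C\eta\le c/8$. The drift of $V$ is then at most $-c\beta/8$ when $1/4\le V\le1$. The drift of $\tilde V$ is at most $-c\beta/2$ when $V\le1$.

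*Step 3: separation.* Let $v$ be an eigenvector of $H_T$ with a negative eigenvalue. At time $N$, start two runs with common samples from distinct points $z,z'\in\mathcal R_N$ whose difference is parallel to $(0,v)$. Then $V_N=0$. Stop at the first $n$ at which either run is outside $\mathcal R_n$ or $V_n>1$.

Apply Lemma 3(i), with tolerance $\min\{1/4,c/8\}$, to the stopped increments of $V$ and of $\tilde V$. There is $N_0$, independent of $z,z'$, such that for $N\ge N_0$ all these increments are at most $1/4$, and both conclusions hold on an event of probability at least $1/2$.

On this event $V$ cannot exceed $1$ up to the stopping time. Just after its last visit to $[0,1/4)$ it is at most $1/2$, and it can then gain at most $1/4$. So if both runs stayed in $\mathcal R_n$ forever, there would be no stopping. Since $\beta_n\ge\gamma_n$, we would get $\tilde V_n\to-\infty$ and hence $A_-\to\infty$. This is impossible, as $A_-\le4\eta^2$. Thus both runs stay forever with probability at most $1/2$.

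*Step 4: conclusion.* For $z\in\mathcal R_N$, let $\pi_N(z)$ be the probability that the run started from $z$ at time $N$ lies in $\mathcal R_n$ for all $n\ge N$. Step 3 gives $\pi_N(z)+\pi_N(z')\le3/2$. So the Borel set $\{\pi_N>3/4\}$ meets each line parallel to $(0,v)$ at most once, and is Lebesgue null.

Let $\mathcal E_j$ be the event that $X_n\in\Phi^{-1}(\mathcal R_n)$ for all $n\ge j$. By C3 and the Markov property, $P(\mathcal E_j\mid\mathcal F_N)\le3/4$ w.p.1 for all large $N$. By Lévy's zero-one law, these conditional probabilities converge to the indicator of $\mathcal E_j$. Hence $P(\mathcal E_j)=0$. By Lemma 4, $\{X_n\to x_*\}$ is contained in $\bigcup_j\mathcal E_j$ up to a null set. ■

**Theorem 3** *Perturb any smooth problem as in Lemma 1. For almost every $(\theta_0,\theta)$, the following is true. If B1 and C1–C3 hold for the perturbed problem, then w.p.1 on the event*

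$$\Big\{\sup_n\|X_n\|<\infty,\ \liminf_{n\to\infty}d(X_n,D)=0\Big\},$$

*$X_n$ converges to a strict local minimizer $x_*$, and (10) holds. If $\psi$ has no critical point outside $D$, this is true w.p.1 on $\{\sup_n\|X_n\|<\infty\}$.*

**Proof** By Lemma 1, MFCQ holds, and so does B3. Also, $S$ is a countable set of regular minima and regular saddles. Theorem 1 shows that $X_n$ converges to a point of $S$. Apply Theorem 2 to each of these countably many points. Under the last hypothesis, case (a) of Theorem 1 cannot occur. ■

**Remark** Suppose the limit is a regular minimum with an active constraint. With the gains (8), the error has exact order $n^{-2\beta/(q+2)}$, so every exponent in $(0,2/(q+2))$ is attained. No exponent above $2/(q+2)$ is attained under B1 and C2, because these conditions force $\sum1/\delta_n=\infty$. This qualifies the expectation in [16] that randomization reduces the effect of dimension. For algorithm (4) under C1, the exponent does not depend on the number $p$ of variables, but it deteriorates with the dimension $q$ of the index.

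## References

[1] A. Alacaoglu and S. J. Wright, "Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints," arXiv:2311.00678.

[2] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.

[3] H. Choudhary, F. Facchinei, V. Kungurtsev, L. Lampariello and G. Scutari, "Stochastic approximation for expectation objective and expectation inequality-constrained nonconvex optimization," arXiv:2307.02943.

[4] F. E. Curtis, L. Guo and D. P. Robinson, "A stochastic quadratic penalty method for constrained optimization," arXiv:2612.33247.

[5] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, pp. 207–239, 2019.

[6] D. Davis, D. Drusvyatskiy and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

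[7] O. Fercoq, A. Alacaoglu, I. Necoara and V. Cevher, "Almost surely constrained convex optimization," *International Conference on Machine Learning*, 2019.

[8] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, pp. 502–525, 1982.

[9] R. Hettich and K. O. Kortanek, "Semi-infinite programming: theory, methods, and applications," *SIAM Review*, vol. 35, pp. 380–429, 1993.

[10] H. Th. Jongen and G. Zwier, "On regular semi-infinite optimization," in *Infinite Programming*, Springer Verlag, 1985.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, "Gradient descent only converges to minimizers," *Conference on Learning Theory*, 2016.

[12] P.-L. Lions and A.-S. Sznitman, "Stochastic differential equations with reflecting boundary conditions," *Communications on Pure and Applied Mathematics*, vol. 37, pp. 511–537, 1984.

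[13] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, pp. 225–253, 2011.

[14] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

[15] J. Qiu, B. Ma, A. Milzarek and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework," arXiv:2608.03001.

[16] V. B. Tadić, S. P. Meyn and R. Tempo, "Randomized algorithms for semi-infinite programming problems," *European Control Conference*, 2003. All references to its statements concern this version. A longer version appears in G. Calafiore and F. Dabbene (Eds.), *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer Verlag, 2006.

[17] M. Wang and D. P. Bertsekas, "Stochastic first-order methods with random constraint projection," *SIAM Journal on Optimization*, vol. 26, pp. 681–717, 2016.

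[18] H. Whitney, "Differentiable even functions," *Duke Mathematical Journal*, vol. 10, pp. 159–160, 1943.

[19] M. Yang, G. Li, Q. Hu, Q. Lin and T. Yang, "Single-loop algorithms for stochastic non-convex optimization with weakly-convex constraints," arXiv:2504.15243.
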